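# Two-loop depletion of the density of states in the critical chiral random banded matrix at weak disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral origin of the chiral random banded matrix (chRBM) with complex Gaussian elements decaying as $r_0/|i-j|$. Its nonlinear $\sigma$ model was predicted to have a coupling that does not flow and a density of states (DoS) with a Gade singularity. We prove a different behavior for large bandwidth $r_0$ and energies with $\log(1/\eta)\le r_0^2/(\log r_0)^A$, where $A$ is an absolute constant. In this range the DoS smoothed on the scale $\eta$, in units of its semicircle value, is
$$\Big[1-\frac{\log(1/\eta)}{4\pi^2r_0^2}\Big]^{1/4}+O(\eta+r_0^{-1/7}),$$
uniformly in the system size $n\ge r_0^{20}/\eta$. For $\log n\le r_0^2/(\log r_0)^A$ we also obtain the diffusion propagator, which shows that the coupling grows with a two-loop beta function. The limit $\eta\to0$ at fixed $r_0$ remains open.

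## I. INTRODUCTION

Random banded matrices with elements decaying as $|i-j|^{-\alpha}$ are a standard model of the Anderson transition [1,2]. In the Wigner-Dyson classes, $\alpha=1$ is expected to be critical for every bandwidth $r_0$. The bandwidth plays the role of a conductance that does not depend on the length scale; see Refs. [3,4] for perturbative studies.

Chiral symmetry singles out the origin of the spectrum. There the DoS is itself renormalized, and in two dimensions it is predicted to diverge [5,6]. The same quantity is the chiral condensate of QCD.

García-García and Takahashi [7] introduced the chRBM to combine these two effects. For $\alpha=1$ they carried over Gade's renormalization group (RG) equations. They concluded that the conductance stays constant and that the DoS diverges in exponentially large volumes. They also related the chRBM to an exactly solvable, scale invariant chiral matrix model [8,9]. They noted that the divergence was beyond numerical reach, and that the mean level spacings computed for the two models disagreed.

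In this work we determine the DoS rigorously, at weak disorder, over $r_0^2/(\log r_0)^A$ logarithmic scales. Gade's equations predict a large enhancement after about $r_0$ scales. We find that the DoS decreases instead, and that the conductance decreases with it. We have not found this law in the literature, even at the perturbative level.

The closest rigorous work is that of Fan, Yang and Yin [10]. It proves local laws and quantum diffusion in the bulk of the nonchiral model for bandwidth at least $n^\epsilon$, that is, over $O(\log r_0)$ scales. Over so few scales the flow found here is not visible. We borrow the resolvent flow along characteristics from von Soosten and Warzel [11], and the use of resolvent loops and Ward identities from Yau and Yin [12]. Our flow equation has the form of Polchinski's [13]. Our locality argument uses exponential weights and independent good boxes, as in Refs. [14,15]. That a nonlocal coupling can run through field renormalization is known from $1/r^2$ spin chains [16].

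The paper is organized as follows. Section II states the result. Section III sets up the flow, Sec. IV bounds transport, and Sec. V proves a local law in a background field. Section VI computes the two-loop coefficient and completes the proof. Section VII discusses the solvable model and QCD.

## II. THE CHIRAL RBM AT THE CRITICAL EXPONENT

### A. Model and main result

Let $C$ have independent centered complex Gaussian entries indexed by the ring $\mathbb Z_n$, and set
$$\mathcal H=\begin{pmatrix}0&C\\C^*&0\end{pmatrix},\qquad \mathbb E|C_{xy}|^2=\sum_{j\in\mathbb Z}S(x-y+jn),\qquad S(x)=\frac1\pi\frac{r_0}{r_0^2+x^2}.$$
This is the model of Ref. [7] at $\alpha=1$, periodized and rescaled. A site has a position and a chirality $\Gamma=\pm1$; we use one letter for a site and its position. Define
$$\Sigma_n(\eta)=\frac1{2n}\mathbb E\,\mathrm{Tr}\frac{\eta}{\eta^2+\mathcal H^2},\qquad \Pi_n(k,\eta)=\sum_y\mathbb E\big|(\eta+i\mathcal H)^{-1}_{oy}\big|^2\cos ky,$$
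where $o$ is the site at $0$ with chirality $+$. Thus $\Sigma_n$ is $\pi$ times the DoS at the origin, smoothed by a Lorentzian of width $\eta$. Its semicircle value is $1+O(\eta)$.

**Theorem.** *There is an absolute constant $A$ such that the following holds for all sufficiently large $r_0$. Let $0<\eta\le1/8$, $\log(1/\eta)\le r_0^2/(\log r_0)^A$ and $n\ge r_0^{20}/\eta$. Then*
$$\Sigma_n(\eta)^4=1-\frac{\log(1/\eta)}{4\pi^2r_0^2}\big(1+O(r_0^{-1/7})\big)+O(\eta+r_0^{-9/10}).\tag{1}$$
*If in addition $\log n\le r_0^2/(\log r_0)^A$, then for $k\in2\pi\mathbb Z/n$ with $|k|\le\eta/r_0$,*
$$\Pi_n(k,\eta)=\frac{\Sigma_n(\eta)}{\eta+r_0\Sigma_n(\eta)|k|}\big(1+O(\eta+r_0^{-9/10})\big).\tag{2}$$
*The implied constants are absolute.*

### B. Renormalization group equations

In the notation of Ref. [7], Eq. (2) identifies the $\sigma$ model coupling as $1/b=2r_0\Sigma_n^2$. With $l=1/\eta$, Eq. (1) is then the integrated form of
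$$\frac{db}{d\log l}=\frac{b^3}{2\pi^2}.$$
The equations used in Ref. [7] give $db/d\log l=0$ and $\log\Sigma\propto b^2\log^2l$. At $\log(1/\eta)=r_0^{3/2}$ they predict that $\Sigma$ is exponentially large in $r_0$. The theorem gives $1-\Sigma\sim r_0^{-1/2}/16\pi^2$.

In the range of the theorem the relative depletion is $O((\log r_0)^{-A})$. At the end of that range the error is smaller than every power of the depletion. Equation (1) therefore resums the leading logarithms to all orders, and the exponent $4$ is significant.

## III. RENORMALIZATION FLOW FOR THE RESOLVENT

We write $K=r_0$, $\lambda=\log K$, and $\eta_*$ for the energy in the theorem. Constants $C,c$ are absolute, and $X\prec Y$ means $|X|\le C\lambda^CY$. An absolute integer $d_1$ is fixed after Lemma 1. We then take a large absolute $a$ and put
$$\varepsilon=\lambda^{-a},\qquad p_*=K^2\varepsilon^{10d_1}.$$
The exponents hidden in $\prec$ do not depend on $a$. Until the last paragraph of the proof we assume $K^{20}/\eta_*\le n\le e^{p_*/\lambda}$. Functions live on the circle of length $n$, and $\|\cdot\|_p$ is the $L^p$ norm in probability.

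### A. Adding the hopping scale by scale

Let $\kappa\in[\eta_*/4,2\eta_*]$, and define $\gamma_t$ by $\mathrm{erf}(\gamma_t/\sqrt2)=e^{-t}$. Set
$$S_t(x)=(1-\kappa)S(x)e^{-\gamma_t^2(1+x^2/K^2)/2}\quad(t\ge1),\qquad S_t=\frac{1-e^{-t}}{1-e^{-1}}S_1\quad(t\le1).$$
With $r=r_t=Ke^t$, the representation of $S$ as a mixture of Gaussians gives
$$v_t:=1-\int S_t=\kappa+(1-\kappa)e^{-t},\qquad \dot S_t(x)=|\dot v_t|\,r^{-1}\phi_t(x/r).$$
For $t>1$, $\phi_t$ is a centered Gaussian density of variance $2/\pi+O(e^{-2t})$. For every $t$ it is an even probability density, analytic with uniform Gaussian decay in $|\mathrm{Im}\,x|\le1/4$.

Let $\psi(x)=4/\cosh(4\pi x)$, with Fourier transform $1/\cosh(\xi/8)$. Then $\phi_t=\psi*\varphi_t*\psi$, where $\varphi_t$ is even and has Gaussian decay. Below, $\psi$ and $\varphi=\varphi_t$ are dilated to scale $r$, preserving their integrals.

Let $H_t$ be the chiral matrix with independent Brownian entries whose variances are the periodized $S_t$. Then $H_\infty$ has the law of $\sqrt{1-\kappa}\,\mathcal H$. We write $\dot S_{xy}$ for the variance rate, which vanishes between equal chiralities. Until Sec. VI D we take $t\le t_0=\log(1/\kappa)$, so that $v\asymp|\dot v|\asymp K/r$ and $\dot S_{xy}\le CK/r^2$.

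Put $\sigma(t,\eta)=(2n)^{-1}\mathbb E\,\mathrm{Tr}(\eta+iH_t)^{-1}$. Since $\sigma/\eta$ has negative derivative in $\eta$, the equation
$$m_t=\sigma(t,m_tv_t)$$
defines a piecewise $C^1$ function with $m_0=1$, for as long as $m_t\in[1/2,2]$. This is the running condensate.

Set $\eta=\eta_t=m_tv_t$, $G=(\eta+iH_t)^{-1}$ and $P_{xy}=\eta^2|G_{xy}|^2$. We have $\Gamma G\Gamma=G^*$ and $G+G^*=2\eta G^*G$. Hence
$$G_{xy}G_{yx}=\Gamma_x\Gamma_y|G_{xy}|^2,\qquad P_{xy}=P_{yx},\qquad\sum_yP_{xy}=\eta G_{xx}.\tag{3}$$

### B. Background fields

A *background* is a pair $q=(q^+,q^-)$ of $N\times N$ matrix functions, $N\le2$, written as
$$q^+=g,\qquad q^-=(1+\mu)g^{-1}.$$
A *direction* $\delta=(h,\nu)$ deforms it by $g\to(1+\theta h)g$ and $\mu\to\mu+\theta\nu$. We write $\partial_\delta$ for the derivative at $\theta=0$. With $|f|_d=\max_{i\le d}\sup r_t^i|f^{(i)}|$, let
$$\|q\|_{t,d}=|g-1|_d+e^t|\mu|_d,\qquad\|\delta\|_{t,d}=|h|_d+e^t|\nu|_d.$$
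These norms increase with $t$.

Let $m=m_t$ unless stated otherwise, and define
$$Z^\pm=m\big[(q^\pm)^{-1}-S_t*q^\mp\big],\qquad\mathcal G=(Z+iH_t)^{-1}.$$
Here $Z$ multiplies by $Z^\pm(x)$ at the sites of chirality $\pm$. Let $\mathcal E^\pm$ be the matrix valued measure with mass $\mathcal G_{xx}$ at each such site, minus $mq^\pm dx$. The error to be controlled is
$$\Delta^\pm=\psi*\mathcal E^\pm.$$

Suppose $\|q\|_{t,2}\le\rho\le c$. Since $\int x^2S_t\le Cvr^2$, we have $Z=\eta(1+O(\rho))$. The Neumann series gives operators $B,B'$ of norm at most $2$ such that
$$\mathcal G=BG=GB',\qquad|\mathcal G_{xx}|\le2G_{xx},\qquad[f,\mathcal G]=B[f,G]B',\tag{4}$$
for every multiplication operator $f$ commuting with $Z$.

The central object is
$$\mathcal F_t[q]=\log\det(Z+iH_t)-\mathcal A_t[q],\qquad \mathcal A_t=-m^2\int\mathrm{tr}\big[\log q^++\log q^-+q^+S_t*q^-\big].$$
Differentiation gives $\partial_\delta\mathcal F=\sum_\pm\int\mathrm{tr}(\partial_\delta Z^\pm\,d\mathcal E^\pm)$. For fixed $m$ and $q$, Itô's formula gives the exact flow equation
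$$d\mathcal F_t=i\,\mathrm{Tr}(\mathcal G\,dH_t)+|\dot v|\int\mathrm{tr}\big[\Delta^+(z)\,(\varphi*\Delta^-)(z)\big]dz\,dt.\tag{5}$$
It has no term linear in $\Delta$. Its integrand is invariant under the chiral rotation $g\to Ug$ with constant $U$, because then $\Delta^+\to U\Delta^+$ and $\Delta^-\to\Delta^-U^{-1}$.

The next lemma recovers $\Delta$ from $\mathcal F$. Call $F$ *localized of order $d$ at $z$* if $r^i|F^{(i)}(x)|\le Ce^{-c|x-z|/r}$ for $i\le d$.

**Lemma 1.** *There is an absolute $d_0$ with the following property. Fix $d\ge3$. Let $\|q\|_{t,d+d_0}\le\rho\le c$, and let $F$ be localized of order $d+d_0$ at $z$. Then there is a direction supported in $|x-z|\le\lambda^2r$ such that*
$$\|\delta\|_{t,d}\le C,\qquad\partial_\delta Z=v(F+F'),\qquad|F'(x)|\le C(\rho^{24}+K^{-2})e^{-c|x-z|/r}.$$

*Proof.* At $q=1$, the equation $\partial_\delta Z=vF$ is solved by
$$\nu=-\tfrac vm(1+S_t)^{-1}(F^++F^-),\qquad h=(1-S_t)^{-1}\big(\tfrac vmF^-+\nu\big).$$
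In the variable $\xi=rk$, the symbol $\hat S_t$ is nonnegative on the real axis and has bounded derivative in $|\mathrm{Im}\,\xi|\le1$. In the same strip,
$$v^{-1}(1-\hat S_t)=1+v^{-1}\int_0^t|\dot v_s|\big(1-\hat\phi_s(e^{s-t}\xi)\big)ds\tag{6}$$
is $O(1+|\xi|^2)$ and has real part at least $1-C(\mathrm{Im}\,\xi)^2$. So $(1+S_t)^{-1}$, $v(1-S_t)^{-1}$ and $v^{-1}(1-S_t)$ preserve localized functions, losing at most four derivatives.

Using this solution at $q$ leaves an error equal to $v\rho$ times a localized function. Repeat $24$ times and cut off smoothly at distance $\lambda^2r$. ∎

We set $d_1=d_0+3$.

### C. The stopping time

Take $q=1$ and $N=1$. Let $\tau$ be the first time at which $|\Delta^\pm(z)|\ge\varepsilon$ or $|\partial_\delta\Delta^\pm(z)|\ge\varepsilon$. Here $z$ is arbitrary, and $\delta$ ranges over directions with $\|\delta\|_{t,3}\le1$ supported in an arc of length $r/\varepsilon$.

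We use a continuity argument in a deterministic time $t_*\le t_0$. Assume
$$m_t\in[\tfrac12,2]\ \text{ and }\ |\dot m_t|\le K^{-7/4}\ \text{ for }t<t_*,\qquad\mathbb P(\tau<t_*)\le e^{-p_*/4}.\tag{H}$$
We will improve all three bounds strictly, including at $t_*$. Since $\tau>0$ and $\mathbb P(\tau\le t)$ is right continuous, this yields (H) for $t_*=t_0$. Until then, all times are at most $t_*$.

We record three consequences of $t<\tau$. First, for every arc $B$ of length $r$,
$$\sum_{x\in B}\eta G_{xx}\le CK.\tag{7}$$

Second, by (4) and (7), $\Delta$ is bounded and analytic on $\|q\|_{t,2}\le c$. By Cauchy's estimate, for directions supported in an arc of length $r/\varepsilon$,
$$|\partial_\delta\Delta|\le C(\varepsilon+\|q\|_{t,2})\|\delta\|_{t,3}.\tag{8}$$
For the same reason, replacing $m_t$ by a nearby $m$ changes $\Delta$ and its derivatives by $O(|m-m_t|)$.

Third, take $\nu=0$ and a smooth cutoff $h$ that equals $1$ on $|x-z|\le\lambda r/4$ and vanishes beyond $\lambda r/2$. By (3), $\partial_\delta G_{xx}=\Gamma_x\eta^{-1}\sum_yP_{xy}(h_y+O(\lambda^{-2}))$. Comparing the bounds on $\partial_\delta\Delta$ and $\Delta$ therefore gives
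$$\sum_{x\in B}\ \sum_{|y-x|>\lambda r}P_{xy}\le CK/\lambda^2.\tag{9}$$

## IV. TRANSPORT ESTIMATES

Let $f$ be real and supported in an arc $I$ with $|I|\ge r$, and let $|f'|\le1/R$. Put $W=\sum_{x,y}P_{xy}w_{xy}^2$, where either

* (i) $w_{xy}=f_x-f_y$, or
* (ii) $w_{xy}=e^{f_x-f_y}-1$ and $R\ge\lambda^2r$.

**Lemma 2.** *Before $\tau$, and in case (ii) while $W\le1$,*
$$dW\le\big(CW/\lambda+C\lambda^CK|I|r/R^2\big)dt+dM,$$
*where $M$ is a martingale. In case (i), if $|f|\le C$, then $d\langle M\rangle\le CK^{-1}W\,dt$.*

*Proof.* Itô's formula gives $dG=-iG\,dH\,G-GVG\,dt$. The matrix $V$ is diagonal, with
$$V_u=\dot\eta+\sum_{u'}\dot S_{uu'}G_{u'u'}=O(\varepsilon\eta).$$
We have $W=\eta^2\|Y\|_{\rm HS}^2$, where $Y=[f,G]$ or $Y=e^fGe^{-f}-G$. Since $V$ commutes with $f$, it contributes at most $C\varepsilon W$ to the drift. The factor $\eta^2$ contributes $(-2\beta+O(\varepsilon))W$, where $\beta=|\dot v|/v$. The rest of the drift is
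$$\sum_{x,u,u',y}\eta^{-2}P_{xu}\dot S_{uu'}P_{u'y}\,w_{xy}^2.$$
Summing the weight over $u'$ and $y$ gives $(\beta+O(\varepsilon))P_{xu}$.

For the terms with $|u'-y|\le\lambda r$, use
$$w_{xy}^2\le(1+\lambda^{-1})\tilde w^2+(1+\lambda)w_{uy}^2,$$
where $\tilde w=w_{xu}$ in case (i) and $\tilde w=w_{xu}e^{f_u-f_y}$ in case (ii). By (7) and the Gaussian decay in $u-u'$, these terms total at most $(\beta+C/\lambda)W+C\lambda^CK|I|r/R^2$. The same holds for the terms with $|x-u|\le\lambda r$.

For the remaining terms, bound $w_{xy}^2$ by $C(w_{xu}^2+w_{uu'}^2+w_{u'y}^2)$. In case (ii), add $Cw_{xu}^2w_{u'y}^2$ and multiply by $e^{2|u-u'|/R}$. By (9) they total at most $CW/\lambda^2+CK|I|r/R^2$, plus $CW^2/K$ in case (ii). The terms $\pm2\beta W$ cancel, which proves the inequality.

Finally, in case (i), $d\langle M\rangle\le C\eta^4Kr^{-2}\|G[Y^*,f]G\|_{\rm HS}^2\,dt\le CK^{-1}W\,dt$. ∎

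Call a chiral Hermitian matrix *tame* if its norm is at most $e^{K^2/10}$ and its entries at distance at least $K^2r$ are at most $e^{-K^3}$. We call errors $O(e^{-cK^2})$ *negligible*. They absorb all fixed powers of $n$.

**Lemma 3.** *With probability at least $1-e^{-K^3}$, for all $t\le t_*$, the matrix $H_t$ is tame and $|G_{xy}|\le e^{-K^2}$ whenever $|x-y|\ge K^{11}r_t$.*

*Proof.* Tameness follows from Gaussian tail bounds. Fix $t$ and put $R_0=K^6r_t$. Let $B_j(z)$ be the arc of radius $jR_0$ around $z$. Call $z$ *good* if the entries of $H_t$ in $B_3(z)$ have a tame extension $\tilde H$ whose resolvent $\tilde G$ has entries at most $e^{-9K^2}$ between $B_1(z)$ and the complement of $B_2(z)$.

Apply Lemma 2(ii) on $[0,t]$, with $f=10K^2$ on $B_1(z)$, $f=0$ outside $B_2(z)$, and $f$ linear in between. The source term at time $s$ is $\prec K^{-1}e^{s-t}$. Optional stopping for $e^{-s/2}W_s$ shows that $W$ stays below $1$ up to $\min(t,\tau)$ with probability $1-o(1)$. By (H), $z$ is good with probability at least $1/2$.

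Centers spaced by $7R_0$ are good independently. So, except with probability $Cn2^{-K^4}$, every site has a good center on each side at distance between $3R_0$ and $8K^4R_0$.

Suppose $z$ is good and $x\in B_1(z)$. The identity $Ge_x-\tilde Ge_x=iG(\tilde H-H_t)\tilde Ge_x$ and (3) give $|G_{xy}|\le e^{-8K^2}$ for $y\notin B_2(z)$.

Now fix $y$, and let $\chi$ be the indicator of the arc through $y$ that joins its two good centers. Then
$$(\eta+iH_t)\chi Ge_y=e_y+i[H_t,\chi]Ge_y.$$
Up to entries of size $e^{-K^3}$, the commutator only involves sites near the two centers. Hence $\|(1-\chi)Ge_y\|\le e^{-7K^2}$. A time grid of spacing $e^{-10K^2}$ and Brownian continuity finish the proof. ∎

By the Neumann series, on this event $\mathcal G_{xy}$ is negligible for $|x-y|\ge K^{13}r$.

Let $\tau_1$ be the minimum of $\tau$ and the first time at which the conclusion of Lemma 3 fails. For $r\le R\le|I|$, define
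$$\mathcal W(I,R)=\sum_{x\in I}\sum_yP_{xy}\min(1,|x-y|/R)^2.$$

**Lemma 4.** *For $p\ge2$ and $r_t\le R\le|I|$,*
$$\Big\|\sup_{s\in[t-1,t],\ 0\le s<\tau_1}\mathcal W_s(I,R)\Big\|_p\prec K|I|r_t/R^2+p/K.\tag{10}$$

*Proof.* Let $f_i$ be tent functions of width $2R$ forming a partition of unity near $I$. For $x\in I$,
$$\sum_i|f_i(x)-f_i(y)|^2\asymp\min(1,|x-y|/R)^2.$$
By averaging over signs, it suffices to bound $W$ in case (i) for $f=\sum_i\pm f_i$.

Start at time $(t-100\lambda)_+$. There $W$ is zero or, by Lemma 3 and (7), at most $CK|I|r_t/R^2$. With probability at least $1-e^{-p}$, we have $M\le(K/\lambda)\langle M\rangle+p\lambda/K$ at all later times. On this event, Lemma 2 gives a Gronwall inequality of rate $C/\lambda$ on an interval of length at most $100\lambda$. Integrating the resulting tail bound proves (10). ∎

By (4), applied to the $f_i$, the analogue of $\mathcal W$ for $\mathcal G$ or $\mathcal G^*$ is at most $C\mathcal W$ on an arc of comparable length.

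Let $\tau'$ be the minimum of $\tau_1$ and the first time at which some $\mathcal W(I,R)$ exceeds a large constant times the bound (10) with $p=p_*$. A union bound over integer arcs, dyadic $R$ and unit time intervals gives
$$\mathbb P(\tau'<\tau,\ \tau'\le t_*)\le e^{-p_*/2}.\tag{11}$$
All observables below are bounded by powers of $n$. By (H) and (11), the event $\tau'\le t$ with $t<t_*$ contributes less than any fixed power of $1/n$ to their expectations. Estimates on expectations extend to $t=t_*$ by continuity.

## V. LOCAL LAW IN A BACKGROUND FIELD

Fix $t_1\le t_*$ and put
$$L=r_{t_1},\qquad s=(t_1-100\lambda)_+,\qquad J=L/r_t.$$
On $[s,t_1]$ we freeze $m=m_{t_1}$, so that $|m-m_t|\prec K^{-7/4}$. Let $\|q\|_{t_1,3}\le c$ and $\|\delta\|_{t_1,3}\le C$, with $\delta$ supported in an arc $I$ of length $2\lambda^2L$.

From now on we ignore the tails of $\psi$, $\varphi$ and $S_t$ beyond distance $\lambda^2r$ in error estimates. By (3), (4) and (7), they contribute less than any fixed power of $1/K$.

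### A. Erasing the short scales

**Lemma 5.** *For $p\le K^2$, $\ \|\partial_\delta\mathcal F_s\,1_{s<\tau'}\|_p\prec K^{-3/4}$.*

*Proof.* Put $F^\pm=\partial_\delta\log\det Z^\pm$. If $s=0$, then
$$\partial_\delta\mathcal F=\sum_x(F^++F^-)(x)-m^2\int(F^++F^-).$$
The function $F^++F^-=-\mathrm{tr}[(1+\mu)^{-1}\nu]$ is $O(K/L)$ and smooth on the scale $L$. The claim follows from $|m-1|\prec K^{-7/4}$.

Now let $s>0$, so that $J=K^{100}$. In this proof, $\eta=mv_s$ and $G=(\eta+iH_s)^{-1}$.

*Step 1: removal of the background.* Taylor expansion and the evenness of $S_s$ give
$$Z^+=\eta\big[1-(1-v)\mu/v+O(J^{-2})\big]g^{-1},\qquad Z^-=\eta\,g\big[1-\mu/v+O(J^{-2})\big],$$
with $\mu/v=O(1/J)$. The density of $\mathcal A$ equals a constant plus $-m^2(2-v)\,\mathrm{tr}\,\mu+O(vJ^{-2})$. These expansions are uniform along the complex deformation by $\delta$, so
$$\partial_\delta\mathcal A=\eta m\int(F^++F^-)+O(K^{-2}).$$
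Also $F^+=O(1)$ and $F^++F^-=O(1/J)$, with derivatives smaller by a factor $1/L$.

Let $w=\chi\log(Z/\eta)$, where $\chi$ is a smooth cutoff on the scale $|I|$ that equals $1$ on the tripled arc $3I$. By locality, replacing $Z$ by $\eta e^w$ changes $\partial_\delta\log\det(Z+iH_s)$ negligibly.

Put $Z_\theta=\eta e^{\theta w}$ and $Q=Z_\theta(Z_\theta+iH_s)^{-1}$. Chiral symmetry gives $(\Gamma Q)^2=(Q+\Gamma Q\Gamma)/2$. Therefore
$$\frac{d^2}{d\theta^2}\log\det(Z_\theta+iH_s)=\mathrm{Tr}(w^2Q-wQwQ)=-\tfrac12\mathrm{Tr}\,[\Gamma w,\Gamma Q]^2.$$
By (4), this is at most $C\eta^2\|[\Gamma w,G]\|_{\rm HS}^2$ in modulus. Since $\Gamma w=-\chi\log g+O(1/J)$, locality and (7) bound it by $C\lambda^2K^{27}/J$.

Integrate over $\theta\in[0,1]$ and apply Cauchy's estimate along $\delta$. This gives
$$\partial_\delta\mathcal F_s=\sum_xF^+_x\,\eta(G^+_x-G^-_x)+\eta\Big[\sum_x(F^++F^-)_xG^-_x-m\int(F^++F^-)\Big]+O(K^{-2}),\tag{12}$$
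where $G^\pm_x$ is the diagonal entry at position $x$ and chirality $\pm$.

*Step 2: self-averaging.* Let $\Omega=\{s<\tau'\}$, which is invariant under translations. Suppose two configurations in $\Omega$ have the same entries of $H_s$ within distance $K^{14}r$ of $x$. By the resolvent identity and locality, their entries of $G$ near $x$ differ negligibly. So, on $\Omega$, these entries can be replaced by their conditional expectations given $\Omega$ and those entries of $H_s$. The replacements are stationary, and independent at distances above $3K^{14}r$.

In the second term of (12), first average $G^-$ over arcs of length $r$. These averages are bounded by (7), and their mean is $m+O(|m-m_s|)$. Hoeffding's inequality bounds the term by $C\lambda^2K|m-m_s|+O(K^{-2})$, except with probability $e^{-K^3}$.

For the first term, put $T_{xy}=i(H_s)_{x^+y^-}G_{y^-x^+}$. The two resolvent equations give the conservation law
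$$\eta(G^+_x-G^-_x)=\sum_y(T_{yx}-T_{xy}).$$
Up to negligible errors, this is $j(x)-j(x-1)$. Here $j(x)$ is the sum of $T_{y'y}-T_{yy'}$ over $y\le x<y'$ with $y'-y\le K^2r$. By (7),
$$|j(x)-j(x')|\le CK(1+|x-x'|/r).$$

Consider the replacements of $j$ at $K^4$ points spaced by $3K^{14}r$. Except with probability $2^{2-K^4}$, their real parts fall on both sides of the median, and so do their imaginary parts. Hence there is a deterministic $j_0$ such that, on $\Omega$, $|j-j_0|\le CK^{19}$ everywhere, except with probability $e^{-K^3}$.

Sum by parts and truncate $j-j_0$ at this level. The mean drops out, because the discrete gradient of $F^+$ sums to zero. Hoeffding's inequality bounds the first term by $C\lambda K^{28}J^{-1/2}$, except with probability $e^{-K^3}$.

On $\Omega$, the quantity (12) is always $O(K^C)$, so the exceptional events do not affect the $L^p$ norm. ∎

### B. The remaining scales

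**Proposition 6.** *Let $\|q\|_{t_1,d_1}\le\rho\le\varepsilon$ and $\lambda\le p\le K^2$. Then*
$$\|\Delta_{t_1}(z)1_{t_1<\tau'}\|_p\prec\sqrt p/K+\rho^{24}.\tag{13}$$
*Suppose moreover that $\rho=K^{-1/12}$ and $\|\delta\|_{t_1,d_1}\le C$. Let $M$ be the martingale part of $\partial_\delta\mathcal F$ on $[s,t_1]$, stopped at $\tau'$. Then*
$$\|M\|_2\prec1,\qquad\|\partial_\delta\mathcal F_{t_1}-M\|_2\prec K^{-1/4}.\tag{14}$$

*Proof.* Differentiate (5) along $\delta$.

*The martingale.* We have $dM=-i\,\mathrm{Tr}(\mathcal G\,\partial_\delta Z\,\mathcal G\,dH)$. Let $h_\pm$ be $h$ restricted to chirality $\pm$. Then
$$\partial_\delta Z=h_-Z-Zh_++\zeta,$$
where $\zeta=O(\eta/J)$ is concentrated near $I$. Furthermore,
$$\mathcal G(h_-Z-Zh_+)\mathcal G=\mathcal Gh_--h_+\mathcal G-\tfrac i2\,\mathcal G(1-\Gamma)[h,H]\mathcal G.$$

Between opposite chiralities, the $N\times N$ trace of the first two terms is $\mathrm{tr}[\mathcal G_{xy}(h_y-h_x)]$ or zero. The last term has Hilbert-Schmidt norm at most $C\|[h,G]\|_{\rm HS}$. This follows from (4), from $G\Gamma=\Gamma G^*$, and from the unitarity of $G^*G^{-1}$. By (3) and (7), $\eta^2\|\mathcal G\zeta\mathcal G\|_{\rm HS}^2\prec K/J$. Thus
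$$d\langle M,\bar M\rangle/dt\prec K^{-1}\mathcal W(I',L)+1/J,\tag{15}$$
where $I'$ is an enlargement of $I$ of comparable length. Before $\tau'$ this is $\prec1$, so $\|M\|_p\prec\sqrt p$.

*The drift.* By chiral invariance of the integrand of (5), at the point $z$ we may replace $\delta$ by $(h-h(z),\nu)$. Let $10\lambda^2\le D\le K$. With a smooth cutoff, split this direction into a near part $\delta_z$, supported in $|x-z|\le2Dr$, and a far part, vanishing for $|x-z|\le Dr$.

The near part vanishes unless $z$ is within $2Dr$ of $I$. It satisfies $\|\delta_z\|_{t,d}\le CDJ^{-1}\|\delta\|_{t_1,d}$.

The far part changes $Z(x)$ by $O(\eta\min(1,|x-z|/L))$, and only when $x$ or $z$ is near $I$. Its effect is estimated from
$$\partial\mathcal G_{yy}=-\sum_x\mathcal G_{yx}\,\partial Z(x)\,\mathcal G_{xy},$$
by a dyadic decomposition in $|x-y|$.

Let $\Delta^*_t$ be $K^{-2}$ plus the supremum of $|\Delta_t|$ within distance $K^{14}L$ of $I$. Larger distances do not matter, by locality. The drift is then
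$$\prec\Delta_t^*\Big[v\int\big(|\partial_{\delta_z}\Delta(z)|+|\partial_{\delta_z}(\varphi*\Delta)(z)|\big)dz+\sum_R\min(1,R/L)\,\mathcal W(I'',R)\Big].\tag{16}$$
Here $|I''|\le C(|I|+Dr)$, and $R$ runs dyadically from $Dr/2$ to $\max(L,Dr)$. By (8) and the definition of $\tau'$, the bracket is
$$\prec K\big(D^2\varepsilon+1/D+p_*/K^2\big)\prec K\varepsilon^{1/3}\qquad\text{for }D=\varepsilon^{-1/3}.$$

*Closing the estimate.* Let $\Phi$ be the supremum of $\|\Delta_t(z)1_{t<\tau'}\|_p$ over $z$ and $t\le t_1$. The function $\Delta_t$ is $C/r$-Lipschitz, so $\Delta_t^*$ is controlled by $K^C$ grid points. As $p\ge\lambda$, we obtain $\|\Delta_t^*1_{t<\tau'}\|_p\prec\Phi+K^{-7/4}$.

Choose $\delta$ by Lemma 1 so that $\partial_\delta\mathcal F_{t_1}$ is $vr$ times a given entry of $\Delta(z)$, up to $O(K\rho^{24}+K^{-1})$. The same argument applies with any earlier terminal time. Together with Lemma 5, this gives
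$$\Phi\prec\sqrt p/K+\rho^{24}+\varepsilon^{1/3}\Phi.$$
For $a$ large the last term is absorbed, which proves (13).

For (14), apply (13) with $p=\lambda$ to the backgrounds deformed along $\delta_z$. Cauchy's formula gives
$$\|\partial_{\delta_z}\Delta\,1_{t<\tau'}\|_4\prec K^{-11/12}D/J.$$
Insert this and (10) into (16), with $D=K^{1/4}$. By Hölder's inequality, the drift is $\prec D^2K^{-11/12}+1/D\prec K^{-1/4}$ in $L^2$. ∎

### C. Control of the stopping time

Consider the directions in the definition of $\tau$. By mollification and discretization, they are approximated within $\varepsilon^2$ in $\|\cdot\|_{t,2}$ by a family of at most $n\exp(\varepsilon^{-C})$ directions with $\|\delta\|_{t,d_1}\le C\varepsilon^{-2d_1}$.

Apply (13) with $p=p_*$ to $q=1$ and to its deformations along these directions with $\theta=\varepsilon^{4d_1}$. Use Markov's inequality and a union bound over the family, over integer $z$, and over a time grid of spacing $n^{-20}$. Except with probability $e^{-p_*/2}$, all these errors are $\prec\varepsilon^{5d_1}$ at grid times before $\tau'$.

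Second derivatives of $\Delta$ are bounded. A difference quotient therefore gives $|\partial_\delta\Delta|\le C\varepsilon^2$ for every direction in the definition of $\tau$. Brownian continuity excludes reaching $\varepsilon$ before the next grid time, except with probability $e^{-n}$. Together with (11),
$$\mathbb P(\tau\le t_*)\le e^{-p_*/3}.$$
This improves the last part of (H).

## VI. THE TWO-LOOP COEFFICIENT

### A. Equation for the condensate

Let $\rho=K^{-1/12}$, and take a constant scalar background $q^\pm=q_0$ with $|q_0-1|\le c\rho v$. Then
$$Z=m\big(q_0^{-1}-(1-v)q_0\big)$$
ranges over a region containing a disc of radius $c'\rho v$ around $\eta_t$. On this disc, define the analytic function
$$\mathcal C(Z)=\frac1n\int\mathrm{Cov}\big(\Delta^+(z),(\varphi*\Delta^-)(z)\big)dz,$$
where the covariance is bilinear.

Apply Itô's formula to $\mathbb E\log\det(Z+iH_t)$ and differentiate in $Z$. This gives
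$$\partial_t\sigma=|\dot v|\big[(1+O(e^{-cK}))\,\sigma\,\partial_Z\sigma+\tfrac12\mathcal C'\big].$$
The small term is the Poisson summation error of $\dot S_t$. Differentiating $m_t=\sigma(t,m_tv_t)$, we obtain
$$(1-v\,\partial_Z\sigma)\,\dot m=\tfrac12|\dot v|\,\mathcal C'(\eta_t)+O(e^{-cK}).\tag{17}$$

By (13), $\sigma-mq_0\prec K^{-1}$ and $\mathcal C\prec K^{-2}$ on the disc. Cauchy's estimate gives
$$1-v\,\partial_Z\sigma=1+\frac v{2-v}+O(K^{-1/2}),\qquad|\dot m|\prec K^{-23/12}.\tag{18}$$
This improves the second part of (H).

### B. Fluctuations

Let $\hat\phi(k)=e^{-k^2/\pi}$, and put
$$\omega(k)=y+\int_0^1\frac{1-\hat\phi(uk)}{u^2}\,du,$$
$$\mathfrak c(y)=\int\frac{dk}{2\pi}\int\frac{dp}{2\pi}\Big[\frac{\hat\phi(k+p)}{\omega(k)\omega(p)}-\frac{2\hat\phi(k)\,[\omega(p+k)-\omega(p)]}{\omega(k)^2\,\omega(p)}\Big].\tag{19}$$
The second term is symmetrized in $k\to-k$, which makes the integral absolutely convergent.

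**Lemma 7.** *For $\lambda^2\le t_1\le t_0-\lambda^2$, uniformly on the disc,*
$$\mathcal C(Z)=\frac{\mathfrak c(Z/\eta_{t_1})+O(\lambda^CK^{-1/4})}{16m^2K^2}.$$

*Proof.* By Lemma 1, $vr\Delta^+(z)$ and $vr(\varphi*\Delta^-)(z)$ equal $\partial_{\delta_1}\mathcal F$ and $\partial_{\delta_2}\mathcal F$ up to $O(1/K)$, for two scalar directions. By (14), their covariance is $\mathbb E\langle M_1,M_2\rangle$, up to an error $\prec K^{-1/4}$.

*Step 1: the bracket.* Let $\mathcal G^{(i)}$ be the resolvent for the background $q_i$, obtained by deforming $q_0$ along $\delta_i$. Write $\partial_i=\partial_{\delta_i}$. Then
$$\frac d{dt}\langle M_1,M_2\rangle=-\partial_1\partial_2\sum_{x,x'}\dot S_{xx'}\,\mathcal G^{(1)}_{xx'}\mathcal G^{(2)}_{x'x}.\tag{20}$$
By (10) and (15), times with $J\ge K^{1/4}$ contribute $\prec K^{-1/4}$.

For the other times, write
$$\dot S_t(x-x')=|\dot v|\int\psi(x-z')\,(\varphi*\psi)(x'-z')\,dz'.$$
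By Cauchy-Schwarz and (10), points $z'$ farther than $K^{1/2}r$ from $I$ contribute $\prec K^{-1/2}$ in expectation.

For the remaining $z'$ we use $N=2$. Let $F=r(\varphi*\psi)(\cdot-z')$ on one chirality, and consider
$$Z[q]=\begin{pmatrix}Z+\theta_1\partial_1Z&\theta_3vF\\0&Z+\theta_2\partial_2Z\end{pmatrix}.$$
The $(1,2)$ entry of the corresponding $\mathcal G_{xx}$ is $-\theta_3v\sum_{x'}\mathcal G^{(1)}_{xx'}F_{x'}\mathcal G^{(2)}_{x'x}$, modulo $\theta_1^2$ and $\theta_2^2$.

Solve this equation for $(g,\mu)$ as a formal power series in $\theta_1,\theta_2,\theta_3$ around $q_0$. As in the proof of Lemma 1, the coefficients are bounded in $\|\cdot\|_{t,d_1}$. Those containing $\theta_1$ decay exponentially away from $I$. Modulo $\theta_1^2$ and $\theta_2^2$, the $(1,2)$ entry of $mq$ is
$$-\theta_3v\big((q_1q_2)^{-1}+\mathcal S_t\big)^{-1}F,$$
where $\mathcal S_t$ convolves with $S_t$ and exchanges the chiralities.

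Truncate the series at degree three. Apply (13) and Cauchy's formula on $|\theta_i|=c\rho$. The $\theta_1\theta_2\theta_3$ coefficient of $\Delta(z')$ is then $\prec K^{-1}\rho^{-3}=K^{-3/4}$ in $L^2$. Integrating over $dz'/r$ shows that the expectation of (20) is
$$-\partial_1\partial_2\,\mathrm{Tr}\big[\dot{\mathcal S}_t\big((q_1q_2)^{-1}+\mathcal S_t\big)^{-1}\big]=\frac d{dt}\big[\mathrm{Tr}(u_1Xu_2X)-\mathrm{Tr}(u_1u_2X)\big],\tag{21}$$
up to an error $\prec K^{-1/4}$. Here $u_i=\partial_iq_i/q_0$ and $X=q_0^2\mathcal S_t(1+q_0^2\mathcal S_t)^{-1}$.

*Step 2: evaluation.* Measure lengths in units of $L$. Put $v=v_{t_1}$, $y=Z/\eta_{t_1}$ and $u_i=\Gamma a_i+vb_i$, where $a_i,b_i$ do not depend on the chirality.

In the sectors symmetric and antisymmetric in the chirality, $X$ has the symbols
$$X_s=\frac{q_0^2\hat S_t}{1+q_0^2\hat S_t},\qquad X_a=-\frac{q_0^2\hat S_t}{1-q_0^2\hat S_t}.$$
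They satisfy $X_s+X_a=2X_sX_a$, and $\Gamma$ exchanges the sectors. So the terms mixing $a$ and $b$ vanish. The $a$-$a$ part of the last bracket in (21) is the quadratic form with symbol
$$2\int\frac{dp}{2\pi}\,[X_s(p+k)-X_s(p)]\,X_a(p).$$

Every term of (21) contains $\dot S_t$, which cuts off the momenta. At the times considered, $e^{-t}$ and $e^{t-t_0}$ are smaller than any fixed power of $1/K$. The same is true of the error in replacing momentum sums by integrals. We may therefore use the limit of (6). At $t=t_1$ it reads
$$1-q_0^2\hat S=v\omega,\qquad X_a=-\frac1{v\omega},\qquad X_s=\frac12-\frac{v\omega}4.$$

In this limit, the symbols of the $b$-$b$ and $a$-$a$ parts at time $t_1$ are
$$B(k)=\int\frac{dp}{2\pi}\frac1{\omega(p)\omega(p+k)},\qquad A(k)=\frac12\int\frac{dp}{2\pi}\frac{\omega(p+k)-\omega(p)}{\omega(p)}.$$
At earlier times, $\omega(k)$ is replaced by $y-1+J\,\omega(k/J)|_{y=1}$, and both forms are $O(1/J)$. So the lower endpoint $J=K^{1/4}$ contributes $O(K^{-1/4})$.

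At time $t_1$ we have $\partial_iZ=-mv(\Gamma\omega a_i+2b_i)$ and $vL=K$, in the same limit. Hence $\mathcal E^++\mathcal E^-$ has spectral density $B/(4m^2K^2)$, while $\mathcal E^+-\mathcal E^-$ has spectral density $A/(m^2K^2\omega^2)$. A quarter of their difference, integrated against $\hat\phi$, gives (19). ∎

### C. The momentum integral

**Lemma 8.** $\mathfrak c'(1)=-2/\pi^2$.

*Proof.* We have $\omega-k\omega'=\hat\phi+y-1$. Since $\int_0^\infty u^{-2}(1-\hat\phi(u))\,du=1$, the function $\varrho(k)=\omega(k)-|k|-(y-1)$ has Gaussian decay. Define
$$\mathcal I(\Lambda,y)=\iint_{[-\Lambda,\Lambda]^2}\frac{dk\,dp}{4\pi^2}\,\frac{\omega(k+p)-\omega(k)-\omega(p)}{\omega(k)\omega(p)}.$$
The variation of $\mathcal I$ under $\omega\to\omega+\theta\hat\phi$ is $\mathfrak c_\Lambda$, the integral (19) restricted to the square.

Replacing $\omega(k)$ by $u^{-1}\omega(uk)$ turns $\mathcal I$ into $u^{-1}\mathcal I(u\Lambda,y)$. Differentiating at $u=1$ gives
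$$-\mathfrak c_\Lambda-(y-1)\partial_y\mathcal I=\Lambda\partial_\Lambda\mathcal I-\mathcal I.$$
Hence $\mathfrak c_\Lambda'(1)=-\Lambda\,\partial_\Lambda\partial_y\mathcal I$ at $y=1$.

The four sides of the square contribute equally, so
$$\partial_\Lambda\mathcal I=\frac1{\pi^2}\int_{-\Lambda}^\Lambda\frac{p-\omega(p)+\varrho(p+\Lambda)-\varrho(\Lambda)}{\omega(\Lambda)\omega(p)}\,dp=-\frac{2\Lambda}{\pi^2\omega(\Lambda)}+O(\Lambda^{-2}).$$
This holds uniformly for complex $y$ near $1$. Differentiate in $y$ and let $\Lambda\to\infty$. ∎

Insert Lemmas 7 and 8 into (17). Cauchy's estimate costs a factor $1/\rho$. For $\lambda^2\le t\le t_0-\lambda^2$ we obtain
$$\dot m_t=-\frac{1+O(K^{-1/7})}{16\pi^2K^2m_t^3}.$$
Using (18) at the other times,
$$m_t^4=1-\frac t{4\pi^2K^2}\big(1+O(K^{-1/7})\big)+O(K^{-3/2}).\tag{22}$$
Since $t_0=o(K^2)$, this improves the first part of (H). All the preceding estimates therefore hold up to time $t_0$.

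### D. End of the proof

It remains to add the scales $t\ge t_0$. Freeze $m$, $r$ and $\psi$ at their values at $t_0$, and fix a scalar background with $\|q\|_{t_0,d_1}\le K^{-1/12}$. Then $\eta_t=mv_t\asymp\kappa$, and (4) continues to hold.

We can write $\dot S_t=|\dot v|\,\tilde\varphi_t*\psi$, where $|\tilde\varphi_t|$ is bounded by a constant times a Gaussian density of width at least $cr$. Itô's formula gives
$$d\Delta^\pm(z)=dM^\pm(z)-\sum_{\Gamma_x=\pm}\ \sum_y\psi(x-z)\,\mathcal G_{xy}\mathcal G_{yx}V_y\,dt,\qquad V^\pm=|\dot v|\,\tilde\varphi_t*\Delta^\mp.$$

Stop when $\sup|\Delta|$ reaches $1$ for $q=1$, so that (7) holds. By (3) and (4), the drift is at most $C|\dot v|/\kappa$ times $\Delta$, both in $L^\infty(dz)$ and in $L^1(dz)$. This rate has bounded integral over $[t_0,\infty)$. Each $M^\pm(z)$ has total quadratic variation at most $C/K^2$.

Gronwall's inequality in $L^\infty$ and a union bound over integer $z$ show that stopping has probability at most $e^{-p_*/5}$. Gronwall's inequality in $L^1$ and (13) then give
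$$\frac1n\int\mathbb E|\Delta_\infty(z)|\,dz\prec K^{-1}.\tag{23}$$

The number $m=m_{t_0}$ depends continuously on $\kappa$ and is close to $1$. We can thus choose $\kappa\in[\eta_*/4,2\eta_*]$ with $m\kappa/\sqrt{1-\kappa}=\eta_*$. For $q=1$, Eq. (23) gives
$$\Sigma_n(\eta_*)=m+O(\eta_*+\lambda^C/K).$$
Since $t_0=\log(1/\eta_*)+O(1)$, Eq. (22) proves (1).

Next apply Cauchy's formula to (23) along $\delta=(\cos kx,0)$. Here $\partial_\delta Z=-\Gamma m(1-\hat S_\infty(k))\cos kx$. By (3), and by translation and reflection invariance,
$$\big(1-\hat S_\infty(k)\big)\sum_y\mathbb E|G_{oy}|^2\cos ky=1+O(\lambda^CK^{-11/12}).$$
As $\hat S_\infty(k)=(1-\kappa)e^{-K|k|}$, this proves (2).

Finally, we remove the upper bound on $n$ in (1). Put $n_0=\lceil(K/\eta_*)^{20}\rceil$. For $A$ large, the argument above covers all admissible $n\le n_0^2$, and all $n$ allowed in (2). For $n>n_0^2$, couple $\mathcal H$ with a direct sum $\mathcal H'$ of $\lfloor n/n_0\rfloor$ copies of the model on $\mathbb Z_{n_0}$. Use the same Gaussian variables, and put zero on the leftover sites. Then
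$$\mathbb E\|\mathcal H-\mathcal H'\|_{\rm HS}^2\le CnK(\log n_0)/n_0.$$
The resolvent identity gives $|\Sigma_n(\eta_*)-\Sigma_{n_0}(\eta_*)|\le1/K$, which completes the proof of the theorem. ∎

## VII. THE GENERALIZED CHIRAL RANDOM MATRIX MODEL AND QCD

In the solvable model of Ref. [9], the DoS near the origin depends on the energy only in units of the level spacing. It tends to a constant when the energy is much larger than that spacing [7]. The chRBM has instead the logarithmic drift (1). At fixed bandwidth, the two models therefore cannot be identified on all scales.

The following explanation is heuristic and was not used in the proof. The map of Ref. [7] replaces the eigenvalues of two auxiliary unitary matrices by equidistant points. In the solvable model these eigenvalues form a two-component Coulomb gas, whose net charge has structure factor $|k|/2\pi$. A charge fluctuation rotates the condensate with response $1/(2r_0|k|)$. This raises $\Sigma$ by
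$$\frac12\int\frac{dk}{2\pi}\,\frac{|k|/2\pi}{4r_0^2k^2}\simeq\frac{\log(1/\eta)}{16\pi^2r_0^2},$$
which is exactly the leading depletion in (1). The solvable model thus appears to owe its scale invariance to the fluctuations that the map discards.

In the language of QCD, $\Sigma_n(\eta)$ is the quenched condensate at valence quark mass $\eta$. Reference [7] proposed the case $\alpha=1$ as a model of chiral restoration. In the range of the theorem, the condensate of that model decreases logarithmically as the mass is lowered.

## VIII. CONCLUSION

For the complex Gaussian chRBM with $\alpha=1$ and large bandwidth, we have determined the smoothed DoS at the origin for $\log(1/\eta)\le r_0^2/(\log r_0)^A$. In this range there is no Gade enhancement. The DoS is depleted and, for the system sizes covered by Eq. (2), the coupling flows towards stronger disorder.

Extrapolating Eq. (1) suggests that the condensate collapses at $\log(1/\eta)\simeq4\pi^2r_0^2$. We have not proved this, nor any statement about $\eta\to0$ at fixed $r_0$. Our stopping time excludes rare regions with large fluctuations, and at that scale such regions are expected to occur.
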